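\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Singular Samples Are Lossless: $L^2$-optimal prediction\\ in function spaces from $r+1$ points per curve}
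\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when a function-valued process loses no information by being observed at finitely many random points per curve, as it is in the Operator Neural Jump ODE \citep{KLT}. For smooth curves with unique continuation, such as real-analytic curves, we prove a dichotomy that holds for every law: the observed values determine the entire curve, except on a part of their distribution that has a Lebesgue density. No parametrization, dimension bound or transversality is assumed. Consequently, if the training data have a singular law, the optimal prediction from the point observations equals the optimal prediction from the complete past curves, and the data identify the joint law of the curves. Up to one point per curve, singularity is also necessary for recovering the curves. For an unknown nonlinear model with $r$ factors, $r+1$ points per curve always suffice, and we show for every $r$ that $r$ points do not. As a by-product, self-similar measures in non-degenerate analytic families are absolutely continuous for almost every supercritical parameter, even when driven by an arbitrary ergodic sequence.
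\end{abstract}

\section{Introduction}

Nobody who trades on a yield curve or a volatility surface has ever seen one in full. On a given day the market shows a short list of quotes, at maturities and strikes that change from one day to the next. Forecasts nevertheless concern the whole curve, and they have to be learned from such lists.

The Neural Jump ODE \citep{HKT,KNT} learns the conditional expectation of a process from irregular observations. \citet{KLT} extend it to function-valued processes in order to avoid the loss of information caused by a fixed spatial grid. Their Operator Neural Jump ODE (O-NJ-ODE) receives the values of the current curve at finitely many random points, and its target is the conditional expectation given these values. This leaves two questions open. When does this target agree with the optimal prediction given the \emph{complete} past curves? And when do sparse training data determine the law of the curves, and with it the optimal prediction at resolutions that never occur in training?

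Questions of the first kind have been approached by counting dimensions. In an analytic family with $r$ parameters, $2r+1$ generic measurements distinguish all members \citep{Sontag,APSS}. Finitely many point values also suffice on sets of finite box-counting dimension \citep{FR,KR}. If failure on a null set is tolerated, any number of measurements above the dimension is enough when they are drawn from a rich family, such as all linear maps \citep{ABDKR,BGS}. These results start from a dimension bound on a given model. For the second question the model is unknown. Two points per curve identify the mean and the covariance \citep{YMW}, and $2m-1$ draws per group identify a mixture with $m$ components \citep{VS}. A generic matrix of rank $r$ can be completed from $r+1$ entries per column \citep{PBN}, and completion has also been studied on algebraic varieties \citep{OWNB}. Without structural assumptions, neither the law nor predictions at finer resolution can be learned \citep{ZZMY,ST}.

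Interest rate theory suggests a different criterion. There, evolutions confined to finite-dimensional manifolds \citep{FT} are contrasted with hypoelliptic ones, whose finite-dimensional marginals have densities \citep{BT}. We show that an alternative of this kind holds without any model. \emph{Wherever the values of a random analytic curve at $J$ random points have no density, they determine the curve} (Theorem~\ref{thm:main}). The hypothesis concerns only the law of what is observed. It therefore passes to every competing explanation of the same data, and so it answers both questions (Theorem~\ref{thm:process}). For $r$-factor models it gives the threshold of $r+1$ points per curve, which is sharp (Theorem~\ref{thm:sharp}). Read in the other direction, it produces densities: Corollary~\ref{cor:cash} contains the theorem of \citet{Solomyak} on Bernoulli convolutions and uses no transversality.

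The analytic tool is the principle that a measure which is transported in enough independent directions has a density. It goes back to \citet{Alberti} in the plane, and is due to \citet{DPR} in Euclidean space and to \citet{DMMPR} on Carnot groups. We include a short proof of the form that we need. Our contribution is to show that any residual uncertainty about a sampled curve creates such directions in a suitable space of derivatives, and to derive the consequences.

\subsection{Outline of the Paper}
Section~\ref{sec:setting} fixes the observation framework and the assumptions. Section~\ref{sec:jets} lifts the observations to a group of jets and derives two moment equations. The main theorems and their proofs are in Section~\ref{sec:guarantees}, and Section~\ref{sec:examples} gives examples.

\section{Problem Setting}\label{sec:setting}

We use the framework of \citet{KLT} with scalar outputs and without masks. Nothing is assumed about the dynamics in time.

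\subsection{Technical Background and Observation Framework}

Let $\Xi\subset\R^{d_\Xi}$ be bounded and open, let $\mu_\Xi$ be a probability measure on $\Xi$, and let $X=(X_t)_{t\in[0,T]}$ be a process whose values are real functions on $\Xi$. We call these functions curves, whatever $d_\Xi$ is. For $\bx=(x_1,\dots,x_J)\in\Xi^J$ we write $u(\bx)=(u(x_1),\dots,u(x_J))$. On Euclidean spaces the words \emph{null}, \emph{singular} and \emph{absolutely continuous} refer to Lebesgue measure, denoted by $|\cdot|$. The space $C^\infty(\Xi)$ carries its usual Polish topology.

The observations are described by
\begin{itemize}
\item a random number $n\ge1$ of random times $0=t_0<\dots<t_{n-1}\le T$, with $t_i=\infty$ for $i\ge n$;
\item random numbers $J_i\ge1$ of points, and random points $\xi^i_j\in\Xi$ for $j\ge 1$;
\item the records $O_i=(\xi^i_j,X_{t_i}(\xi^i_j))_{j\le J_i}\in(\Xi\times\R)^{J_i}$.
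\end{itemize}
One training sample is $(t_i,J_i,O_i)_{i<n}$, and we call its law the \emph{data law}. The sparse and the full information at time $t$ are
\[
\A_t=\sigma(t_i,J_i,O_i: t_i\le t),\qquad \A^{\full}_t=\A_t\vee\sigma(X_{t_i}:t_i\le t).
\]
Whenever we speak of predictions, we assume $\E\|X_t\|^2_{L^2(\mu_\Xi)}<\infty$ and set
\[
\hat X_t=\E[X_t\mid\A_t],\qquad \hat X^{\full}_t=\E[X_t\mid \A^{\full}_t].
\]
The first is the target of the O-NJ-ODE. The second is the $L^2$-optimal prediction for an observer who sees complete curves.

\subsection{Model Assumptions}

\begin{assumption}\label{ass:uc}
The process $X$ is jointly measurable and takes values in a Borel set $\cE\subset C^\infty(\Xi)$ with \emph{unique continuation}: two elements of $\cE$ that have the same Taylor series at some point are equal.
\end{assumption}

\begin{assumption}\label{ass:points}
The points $\xi^i_j$ are i.i.d.\ with law $\mu_\Xi$, and $\mu_\Xi$ is absolutely continuous.
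\end{assumption}

\begin{assumption}\label{ass:indep}
The process $X$, the family $(n,(t_i,J_i)_i)$ and the family $(\xi^i_j)_{i,j}$ are independent.
\end{assumption}

\begin{rem}
If $\Xi$ is connected, $\cE$ may be the set of all real-analytic functions, or a quasi-analytic class. Unique continuation is also the hypothesis of \citet{KR}, who require in addition that $\cE$ be finite-dimensional. Section~\ref{sec:elementary} shows that neither unique continuation nor the density of $\mu_\Xi$ can be dropped.
\end{rem}

On $\{n>i\}$, let $S_i=((t_l,J_l,O_l)_{l<i},t_i,J_i)$ be what is known just before $O_i$ is revealed.

\begin{definition}\label{def:singular}
The data are \emph{singular} if for every $i$, almost surely on $\{n>i\}$, the conditional law of $O_i$ given $S_i$ is singular on $(\Xi\times\R)^{J_i}$. They are \emph{lossless} if there are Borel maps $\Gamma_i$ with $X_{t_i}=\Gamma_i(S_i,O_i)$ almost surely on $\{n>i\}$.
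\end{definition}

Singularity is a property of the data law alone. Losslessness refers to the unobserved curves.

\begin{definition}\label{def:factor}
The process $X$ is an \emph{$r$-factor process} if, for every $t$, the curve $X_t$ lies almost surely in the union of the images of countably many deterministic maps $\phi_{t,m}:\R^r\to C^\infty(\Xi)$ such that $z\mapsto\phi_{t,m}(z)(x)$ is locally Lipschitz for each $x\in\Xi$.
\end{definition}

The index $m$ may be read as a regime. Neither the maps nor the law of the factors need to be known.

\section{The Jet Lift of a Random Curve}\label{sec:jets}

Fix one random curve $U$. There are two obstacles to deciding whether $U(\bx)$ determines it.

\paragraph{No parametrization.} The law of $U$ is arbitrary, so there are no parameters to count. The only variable in which we can differentiate is the observation point. Moving $x_j$ carries $(x_j,U(x_j))$ along the graph of $U$. If the observed values leave the slope at $x_j$ uncertain, then their law is transported in two different directions at once.

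\paragraph{Tangencies.} Two curves that meet at $x_j$ may agree there to high order, so the first uncertain derivative need not be the slope. We therefore append all lower derivatives to the observation. The space becomes larger while there are still only two directions per point. The missing directions are their commutators.

\subsection{Jet Group Definition}

\begin{definition}
For $k\ge1$, let $G_k=\R\times\R^k$, with points $(s,p)=(s,p_0,\dots,p_{k-1})$, and set
\[
(s,p)\cdot(s',p')=(s+s',\,e^{s'\mathsf N}p+p'),\qquad
\delta_\tau(s,p)=\big(\tau s,(\tau^{k-l}p_l)_{l<k}\big),
\]
where $\mathsf Np=(p_1,\dots,p_{k-1},0)$ and $\tau>0$. Its \emph{horizontal fields} are
\[
D=\partial_s+\sum_{l=0}^{k-2}p_{l+1}\partial_{p_l},\qquad Z=\partial_{p_{k-1}}.
\]
A \emph{jet group} is a product $G=G_{k_1}\times\dots\times G_{k_J}$. We list its horizontal fields $D_1,Z_1,\dots,D_J,Z_J$ as $W_1,\dots,W_{2J}$.
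\end{definition}

The maps $\delta_\tau$ are automorphisms, and Lebesgue measure is invariant under left and right translations and under inversion. The fields $W_a$ are left-invariant and divergence-free. They generate the Lie algebra, because $[\partial_{p_{l+1}},D]=\partial_{p_l}$. Thus $G$ is a Carnot group \citep{Warhurst}. We equip it with its left-invariant Carnot--Carath\'eodory distance, which induces the Euclidean topology and is multiplied by $\tau$ under $\delta_\tau$. Open balls satisfy $|B(g,\tau)|=c\,\tau^Q$, where $\tau^Q$ is the Jacobian of $\delta_\tau$. For a function $f$ and a finite signed measure $\nu$ on $G$, we write
\[
f_\tau(g)=\tau^{-Q}f(\delta_{1/\tau}g),\qquad (\nu\star f)(g)=\int f(g^{-1}g')\,\nu(dg').
\]
Then $W_a(f_\tau)=\tau^{-1}(W_af)_\tau$ and $\|\nu\star f\|_{L^1}\le\|\nu\|\,\|f\|_{L^1}$, where $\|\nu\|$ is the total variation norm.

\begin{lemma}\label{lem:div}
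Every first-order partial derivative of a function in $C_c^\infty(G)$ has the form $\sum_aW_a\psi_a$ with $\psi_a\in C_c^\infty(G)$.
\end{lemma}

\begin{proof}
Consider the coordinates of one factor $G_k$. The claim is clear for $\partial_{p_{k-1}}=Z$. It follows for $\partial_{p_l}$ by downward induction, since $\partial_{p_l}f=\partial_{p_{l+1}}(Df)-D(\partial_{p_{l+1}}f)$. Finally, $\partial_sf=Df-\sum_{l\le k-2}\partial_{p_l}(p_{l+1}f)$.
\end{proof}

\subsection{Moment Equations}\label{sec:moments}

Let $I_1,\dots,I_J\subset\R$ be bounded, open and nonempty, and let $U_j$ be a random element of $C^\infty(I_j)$. The $U_j$ may be dependent. Assume that the supremum of each derivative of $U_j$ over each compact subset of $I_j$ is square integrable. Let $s_j$ be uniform on $I_j$, with $s_1,\dots,s_J$ and $(U_1,\dots,U_J)$ independent. Define the \emph{jet} and the \emph{next derivatives} by
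\[
P=\big(s_j,U_j(s_j),U_j'(s_j),\dots,U_j^{(k_j-1)}(s_j)\big)_{j\le J},\qquad L_j=U_j^{(k_j)}(s_j).
\]
The jet takes values in the open set $G_I=\prod_j(I_j\times\R^{k_j})\subset G$. Let $\nu$ be its law, and let $M$ be the block diagonal $2J\times2J$ matrix function whose $j$-th block, evaluated at $P$, is
\[
\begin{pmatrix}1&\E[L_j\mid P]\\ \E[L_j\mid P]&\E[L_j^2\mid P]\end{pmatrix}.
\]
Since $s_j$ is a coordinate of $P$, these moments are finite and $M$ is locally $\nu$-integrable on $G_I$. Moreover,
\begin{equation}\label{eq:det}
\det M(P)=\prod_{j=1}^J\Var(L_j\mid P).
\end{equation}

\begin{lemma}\label{lem:moments}
There are locally finite signed measures $\beta_a$ on $G_I$ such that
\begin{equation}\label{eq:moments}
\int\sum_bM_{ab}W_b\varphi\,d\nu=\int\varphi\,d\beta_a\qquad\text{for all }\varphi\in C_c^\infty(G_I),\ 1\le a\le 2J.
\end{equation}
\end{lemma}

\begin{proof}
Fix the curves and all points except $s_j$. The function $s_j\mapsto\varphi(P)$ has compact support in $I_j$, and its derivative is $D_j\varphi(P)+L_jZ_j\varphi(P)$. We integrate the derivatives of $\varphi(P)$ and of $L_j\varphi(P)$ over $I_j$ and take expectations. This gives
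\begin{align*}
\E\big[D_j\varphi(P)+L_jZ_j\varphi(P)\big]&=0,\\
\E\big[L_jD_j\varphi(P)+L_j^2Z_j\varphi(P)\big]&=-\E\big[U_j^{(k_j+1)}(s_j)\,\varphi(P)\big].
\end{align*}
Conditioning on $P$ yields \eqref{eq:moments}.
\end{proof}

For $J=k_1=1$, these are the mass and momentum balances of a one-dimensional gas whose temperature is the conditional variance \citep[cf.][]{Serre}.

\section{Recovery Guarantees}\label{sec:guarantees}

We first treat a single curve. We then pass to the process, and finally show that the resulting number of points is optimal.

\subsection{Recovery of a Single Curve}

\begin{theorem}\label{thm:main}
Let $U$ be a random element of a Borel set $\cE\subset C^\infty(\Xi)$ with unique continuation, and let $J\ge1$. There is a Borel map $\Gamma:\Xi^J\times\R^J\to\cE$ such that, for Lebesgue-almost every $\bx\in\Xi^J$, the measure
\[
A\mapsto\P\big(U(\bx)\in A,\ U\ne\Gamma(\bx,U(\bx))\big)
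\]
on $\R^J$ is absolutely continuous. In particular, let $\bxi$ be independent of $U$ with an absolutely continuous law on $\Xi^J$. If $(\bxi,U(\bxi))$ has a singular law, then $U=\Gamma(\bxi,U(\bxi))$ almost surely.
\end{theorem}

The proof needs three lemmas. The first rests on the following standard result of Calder\'on--Zygmund theory on homogeneous groups \citep[see][Chapters I and XIII]{Stein93}, which originates in \citet{KS}. Let $\Theta$ be smooth on $G\setminus\{0\}$, satisfy $\Theta\circ\delta_\tau=\tau^{-Q}\Theta$, and have integral zero over every annulus centred at $0$. Then the maximal singular integral
\[
f\mapsto\sup_{\varepsilon>0}\big|f\star(\Theta\one_{G\setminus B(0,\varepsilon)})\big|
\]
is of weak type $(1,1)$, and so is the Hardy--Littlewood maximal operator.

\begin{lemma}\label{lem:cz}
Let $\eta\in C_c^\infty(G)$ have integral zero. There is a constant $C$ such that, for every finite signed measure $e$ and every $\lambda>0$,
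\[
\Big|\Big\{\sup_{0<\varepsilon<1}\Big|e\star\int_\varepsilon^1\eta_\tau\frac{d\tau}{\tau}\Big|>\lambda\Big\}\Big|\le\frac{C\|e\|}{\lambda}.
\]
\end{lemma}

\begin{proof}
The kernel $\Theta=\int_0^\infty\eta_\tau\,d\tau/\tau$ is smooth away from $0$ and homogeneous of degree $-Q$. Its integral over an annulus with radii $\tau_1<\tau_2$ is $\log(\tau_2/\tau_1)\int\eta=0$. The difference between $\int_\varepsilon^\infty\eta_\tau\,d\tau/\tau$ and $\Theta\one_{G\setminus B(0,\varepsilon)}$ is bounded by $C\varepsilon^{-Q}\one_{B(0,C\varepsilon)}$. Writing $\int_\varepsilon^1=\int_\varepsilon^\infty-\int_1^\infty$, we see that the supremum is dominated by a multiple of the sum of the two maximal functions above. This proves the claim when $e$ has a density. A general $e$ is a vague limit of such measures with norm at most $\|e\|$. Each kernel $\int_\varepsilon^1\eta_\tau\,d\tau/\tau$ is continuous with compact support, so Fatou's lemma gives the claim.
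\end{proof}

\begin{lemma}\label{lem:mass}
There is a constant $C_G$ with the following property. Let $\sigma\ge0$ be a finite measure concentrated on a compact null set $K\subset G$. Suppose that $e_{ab}$ and $\gamma_a$ are finite signed measures with
\begin{equation}\label{eq:weak}
\int W_a\varphi\,d\sigma=\sum_b\int W_b\varphi\,de_{ab}+\int\varphi\,d\gamma_a\qquad\text{for all }\varphi\in C_c^\infty(G)\text{ and all }a.
\end{equation}
Then $\|\sigma\|\le C_G\sum_{a,b}\|e_{ab}\|$, whatever the size of the $\gamma_a$.
\end{lemma}

\begin{proof}
Fix $0\le\zeta\in C_c^\infty(G)$ with $\zeta\ge1$ on $B(0,1)$, and consider the open sets
\[
F_\lambda=\Big\{\sup_{0<\varepsilon<1}\sigma\star\zeta_\varepsilon>\lambda\Big\}.
\]
We bound $\lambda|F_\lambda|$ from above and from below as $\lambda\to\infty$. All constants depend only on $G$.

Let $\mathsf E$ be the vector field that generates the dilations. Its divergence is $Q$, so $-\tau\partial_\tau\zeta_\tau=(\operatorname{div}(\zeta\mathsf E))_\tau$. By Lemma~\ref{lem:div}, $\operatorname{div}(\zeta\mathsf E)=\sum_aW_a\psi_a$ with $\psi_a\in C_c^\infty(G)$. Hence
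\[
\zeta_\varepsilon=\zeta+\sum_aW_a\Psi_{a,\varepsilon},\qquad\text{where }\Psi_{a,\varepsilon}=\int_\varepsilon^1(\psi_a)_\tau\,d\tau.
\]
We apply \eqref{eq:weak} to $\varphi(g')=\Psi_{a,\varepsilon}(g^{-1}g')$. By left-invariance,
\[
\sigma\star\zeta_\varepsilon=\sum_{a,b}e_{ab}\star\int_\varepsilon^1(W_b\psi_a)_\tau\frac{d\tau}\tau+\sigma\star\zeta+\sum_a\gamma_a\star\Psi_{a,\varepsilon}.
\]
The last two terms are together bounded in absolute value, uniformly in $\varepsilon$, by the integrable function
\[
f=\sigma\star\zeta+\sum_a|\gamma_a|\star\int_0^1|\psi_a|_\tau\,d\tau .
\]
Integrability implies $\lambda|\{f>\lambda/2\}|\to0$. Each $W_b\psi_a$ has integral zero, so Lemma~\ref{lem:cz} gives
\begin{equation}\label{eq:upper}
\limsup_{\lambda\to\infty}\lambda|F_\lambda|\le C\sum_{a,b}\|e_{ab}\|.
\end{equation}

The lower bound is a reverse weak-type inequality in the manner of \citet{Stein69}. Since $K$ is null, there is an open set $F\supset F_\lambda\cup K$ with $|F|\le|F_\lambda|+\lambda^{-2}$. For $g\in K$, let $R_g>0$ be the distance from $g$ to the complement of $F$. Then $B(g,R_g)\subset F$. As $|F|\to0$ by \eqref{eq:upper}, we have $5R_g<1$ for all $g\in K$ once $\lambda$ is large. Choose $g'\notin F$ at distance less than $2R_g$ from $g$. Because $g'\notin F_\lambda$,
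\[
\sigma(B(g,3R_g))\le\sigma(B(g',5R_g))\le(5R_g)^Q\,(\sigma\star\zeta_{5R_g})(g')\le C\lambda\,|B(g,R_g)|.
\]
By compactness and Vitali's covering lemma, there are finitely many disjoint balls $B(g,R_g)$ whose threefold enlargements cover $K$. Summing over them yields $\|\sigma\|\le C\lambda|F|\le C\lambda|F_\lambda|+C/\lambda$. Together with \eqref{eq:upper}, this proves the lemma.
\end{proof}

The next lemma is the form of the results of \citet{DPR} and \citet{DMMPR} that we use.

\begin{lemma}\label{lem:ac}
In the setting of Section~\ref{sec:moments}, the restriction of $\nu$ to $\{\det M\ne0\}$ is absolutely continuous.
\end{lemma}

\begin{proof}
Suppose that a null set $N\subset\{\det M\ne0\}$ has $\nu(N)>0$. Fix $0<\varepsilon<1/(2C_G)$, and let $|\cdot|_1$ be the entrywise $\ell^1$-norm. The invertible matrices are covered by countably many sets of the form $\{A:|A_0^{-1}A-\mathrm{Id}|_1<\varepsilon\}$. By inner regularity, there are therefore a compact set $K\subset N$ with $\nu(K)>0$ and a constant matrix $A_0$ such that $|A_0^{-1}M-\mathrm{Id}|_1<\varepsilon$ on $K$. The matrix $A_0^{-1}M$ again satisfies \eqref{eq:moments}, with different $\beta_a$, so we may assume $A_0=\mathrm{Id}$.

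Choose $\vartheta\in C_c^\infty(G_I)$ with $\one_K\le\vartheta\le1$, supported so close to $K$ that $\int_{G_I\setminus K}\vartheta|M|_1\,d\nu\le\varepsilon\nu(K)$. Put
\[
\sigma=\one_K\nu,\qquad e_{ab}=(\one_K\mathrm{Id}_{ab}-\vartheta M_{ab})\,\nu,\qquad
\gamma_a=\vartheta\beta_a-\sum_bM_{ab}(W_b\vartheta)\,\nu.
\]
Applying \eqref{eq:moments} to $\vartheta\varphi$ gives \eqref{eq:weak}. Also $\sum_{a,b}\|e_{ab}\|\le2\varepsilon\nu(K)$. Lemma~\ref{lem:mass} now yields $\nu(K)\le2C_G\varepsilon\nu(K)<\nu(K)$, a contradiction.
\end{proof}

The theorem follows in three steps. We arrange integrability, locate the first uncertain derivative at each point, and apply Lemma~\ref{lem:ac} to the derivatives below it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1:} The assertion is unchanged if the law of $U$ is replaced by an equivalent law. Let $\|\cdot\|_m$ be the $C^m$-norm on the $m$-th set of a compact exhaustion of $\Xi$, and choose $c_m>0$ with $\P(\|U\|_m>c_m)\le2^{-m}$. By the Borel--Cantelli lemma, $R=\sup_m\|U\|_m/c_m$ is finite almost surely. After reweighting by a multiple of $e^{-R}$, every $\|U\|_m$ is square integrable.

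Let $\bxi$ be uniform on $\Xi^J$ and independent of $U$. Put $O=(\bxi,U(\bxi))$, and let $\pi_o$ be a regular conditional law of $U$ given $O=o$. Define $\Gamma(o)$ as the atom of $\pi_o$ if $\pi_o$ is a Dirac measure, and as a fixed element of $\cE$ otherwise. This map is Borel. It suffices to prove that
\begin{equation}\label{eq:goal}
\P(O\in N,\ \pi_O\text{ is not a Dirac measure})=0\qquad\text{for every null Borel set }N.
\end{equation}
Indeed, the law of $O$ on the event $\{U\ne\Gamma(O)\}$ then has a density, and disintegrating over $\bxi$ gives the first assertion. The second follows from the first by Fubini's theorem.

\textbf{Step 2:} For almost every $o=(\bx,\boldsymbol y)$ under the law of $O$, the measure $\pi_o$ is concentrated on $\{u\in\cE:u(\bx)=\boldsymbol y\}$. Suppose that it is not a Dirac measure, and fix $j$. The countably many directional derivatives $\partial_v^ku(x_j)$, with $v\in\mathbb Q^{d_\Xi}\setminus\{0\}$ and $k\ge0$, determine the Taylor series of $u$ at $x_j$. By unique continuation they determine $u$, so they are not all $\pi_o$-almost surely constant. The one with $k=0$ is constant. Hence, for \emph{every} $j$, there are $v_j$ and $k_j\ge1$ such that
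\begin{equation}\label{eq:first}
\partial_{v_j}^lu(x_j)\text{ is $\pi_o$-a.s.\ constant for }l<k_j,\text{ but not for }l=k_j.
\end{equation}
There are countably many choices of $(v_j,k_j)_{j\le J}$. Fix one, and let $B$ be the Borel set of those $o$ for which \eqref{eq:first} holds for all $j$. It remains to show that $\P(O\in N\cap B)=0$.

\textbf{Step 3:} Write $\xi_j=w_j+s_jv_j$ with $w_j\perp v_j$, and put $w=(w_j)_{j\le J}$. Conditionally on $w$, the variables $s_j$ are independent, uniform on $I_j=\{s:w_j+sv_j\in\Xi\}$, and independent of $U$. We are therefore in the setting of Section~\ref{sec:moments}, with $U_j(s)=U(w_j+sv_j)$. Let $P$ and $L_j$ be as defined there.

The observation $O$ is a function of $(w,P)$. Conversely, on $\{O\in B\}$, the pair $(w,P)$ is almost surely a function of $O$, by \eqref{eq:first}. On this event, conditioning on $(w,P)$ is thus the same as conditioning on $O$. Using \eqref{eq:first} again,
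\[
\Var(L_j\mid w,P)=\Var(L_j\mid O)>0\qquad\text{for all $j$, almost surely on }\{O\in B\}.
\]
Up to a linear change of coordinates, $(w,P)$ consists of $O$ and some further coordinates. Hence $\{O\in N\cap B\}=\{(w,P)\in N'\}$ for a null set $N'$, and almost every $w$-section of $N'$ is null in $G$. By \eqref{eq:det} and Lemma~\ref{lem:ac}, applied conditionally on $w$, this event has conditional probability zero. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Recovery of the Optimal Prediction and of the Law}

\begin{theorem}\label{thm:process}
Let Assumptions~\ref{ass:uc} to~\ref{ass:indep} hold.
\begin{enumerate}[label=(\roman*)]
\item If the data are singular, then they are lossless, and $\hat X_t=\hat X_t^{\full}$ almost surely for every $t$.
\item If the data are lossless, then they become singular when every $J_i$ is replaced by $J_i+1$.
\item Suppose that the data are singular. Let $\tilde X$ be any other process that satisfies the assumptions with the same $\cE$ and the same observation framework. If $\tilde X$ has the same data law as $X$, then $(t_i,\tilde X_{t_i})_{i<n}$ has the same law as $(t_i,X_{t_i})_{i<n}$.
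\item The conclusion of (iii) remains true if the data laws are only assumed to agree after i.i.d.\ noise is added to the observed values. Here the noise is independent of everything else, has the same law for both processes, and has a characteristic function that is nonzero on a dense set.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $i$ and $J$, and condition on $\{n>i,\,J_i=J\}$ if this event has positive probability. The points $(\xi^i_1,\dots,\xi^i_J)$ are independent of $(S_i,X_{t_i})$. Let $\pi_{s,o}$ be a regular conditional law of $X_{t_i}$ given $(S_i,O_i)=(s,o)$. For almost every $s$, the kernel $\pi_{s,\cdot}$ is a conditional law of $X_{t_i}$ given $O_i$ under $\P(\cdot\mid S_i=s)$, and under this measure $O_i$ has a singular law. By Theorem~\ref{thm:main}, $\pi_{S_i,O_i}$ is almost surely a Dirac measure. Its atom defines $\Gamma_i$. It follows that $\A_t$ and $\A_t^{\full}$ agree up to $\P$-null sets.

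(ii) Given the enlarged history, the additional value at time $t_i$ equals $\Gamma_i(S_i,O_i)(\xi^i_{J_i+1})$. The enlarged record therefore lies on the graph of a Borel function of its other coordinates, and such a graph is null.

(iii) Let $\bar X$ equal $X$ or $\tilde X$ according to an independent fair coin. This process satisfies the assumptions and has the same data law as $X$. Its data are therefore singular, and (i) provides maps $\bar\Gamma_i$ for it. Both outcomes of the coin have positive probability, so the same maps $\bar\Gamma_i$ recover $X_{t_i}$ from the data of $X$ and $\tilde X_{t_i}$ from the data of $\tilde X$. The two laws are thus images of one data law under one map.

(iv) Condition on $n$, the times, the numbers $J_i$ and the points. The characteristic function of the noisy values is that of the exact values, multiplied by a factor that is the same for both processes and nonzero on a dense set. By continuity, the exact values have the same characteristic function under both processes. Now (iii) applies.
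\end{proof}

\begin{cor}\label{cor:factor}
Let Assumptions~\ref{ass:uc} to~\ref{ass:indep} hold. If $X$ is an $r$-factor process and $J_i\ge r+1$ for all $i$, then the data are singular. Hence $\hat X=\hat X^{\full}$, and the data law identifies the law of $(t_i,X_{t_i})_{i<n}$ among all $\cE$-valued processes, including those with infinitely many factors.
\end{cor}

\begin{proof}
Let $J\ge r+1$. A locally Lipschitz image of $\R^r$ in $\R^J$ is null, so $X_t(\bx)$ has a singular law for all $t$ and all $\bx\in\Xi^J$. Consider the Borel set
\[
N=\Big\{(t,\bx,\boldsymbol y):\limsup_{m\to\infty}m^J\,\P\big(|X_t(\bx)-\boldsymbol y|_2<1/m\big)=\infty\Big\}.
\]
By the differentiation theorem for measures, each $(t,\bx)$-section of $N$ is null and carries the law of $X_t(\bx)$. By independence, on $\{n>i,J_i=J\}$ the record $O_i$ lies almost surely in the $t_i$-section of $N$. This section is null and is determined by $S_i$.
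\end{proof}

\begin{rem}
Theorems~4.1 and~4.4 of \citet{KLT} state that, under their assumptions, the trained O-NJ-ODE converges to $\hat X$ in their pseudo-metrics $d_k$. With singular data this limit is $\hat X^{\full}$, which no finer spatial sampling can improve. Our proofs do not use those theorems.
\end{rem}

\begin{rem}
The proof of Corollary~\ref{cor:factor} also applies if each $X_t$ lies in a set of Hausdorff dimension less than $r+1$ in the supremum norm, since point evaluations are Lipschitz. For vector-valued curves with independent masks, the corollary can be applied to each output coordinate and its unmasked points.
\end{rem}

\subsection{Optimality of the Number of Points}

With one point fewer, all the predictability of a process can be invisible.

\begin{theorem}\label{thm:sharp}
Let $r,T\ge1$ be integers, let $\Xi=(0,1)$, and let the observation times be $0,1,\dots,T$. There are two continuous, square integrable $r$-factor processes $X^+$ and $X^-$ with values in the polynomials of degree at most $r$, and a Borel map $\varsigma$ from these polynomials to $\{-1,1\}$, with the following properties.
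\begin{enumerate}[label=(\roman*)]
\item If $J_i\le r$ for all $i$, then $X^+$ and $X^-$ have the same data law, and $\E[X^\pm_{i+1}\mid\A_i]=0$ for $i<T$.
\item The curves $X_i^+$ and $X_i^-$ have the same law, and $\E[X^\pm_{i+1}\mid\A_i^{\full}]=\pm\varsigma(X_i^\pm)$ for $i<T$.
\end{enumerate}
Consequently, let a forecast of $X_1$ from the complete curve $X_0$ be learned from any number of independent training samples with $J_i\le r$. For one of the two processes, its expected squared $L^2(\mu_\Xi)$-distance from the optimal forecast is at least $1$, which is the value attained by the forecast $0$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} We use a classical construction of characteristic functions that agree on an interval \citep[Chapters XV and XIX]{Feller}. Let $q$ be an even Schwartz probability density whose characteristic function $\hat q$ vanishes outside $[-1,1]$. For instance, normalize the square of the Fourier transform of a nonzero, even, real function in $C_c^\infty((-\frac12,\frac12))$. Put $\Lambda_1=2^{-r}\mathbb Z$ and $\Lambda_{-1}=2^{-r}(\mathbb Z+\frac12)$, and define
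\[
\kappa_\epsilon=2^{-r}\sum_{z\in\Lambda_\epsilon}q(z)\,\delta_z,\qquad\epsilon\in\{-1,1\},
\]
where $\delta_z$ now denotes a point mass. Poisson summation gives $\hat\kappa_\epsilon(s)=\sum_{m\in\mathbb Z}\epsilon^m\hat q(s+2\pi2^rm)$. Therefore
\begin{equation}\label{eq:agree}
\hat\kappa_1(s)=\hat\kappa_{-1}(s)=\hat q(s)\qquad\text{for }|s|\le2^r.
\end{equation}
In particular, $\kappa_1$ and $\kappa_{-1}$ are probability measures. They are symmetric, have all moments, and have disjoint supports.

Let $V(x)=\sum_{l=0}^rC_lx^l$ have independent coefficients, with $C_l\sim q$ for $l<r$ and $C_r\sim\kappa_\epsilon$. We claim that, for $\bx\in\Xi^r$, the law of $V(\bx)$ does not depend on $\epsilon$. Its characteristic function at $\theta\in\R^r$ is
\[
\hat\kappa_\epsilon(\ell_r)\prod_{l<r}\hat q(\ell_l),\qquad\text{where }\ell_l=\sum_{j}\theta_jx_j^l.
\]
It vanishes unless $|\ell_l|\le1$ for all $l<r$. The monic polynomial $\prod_j(x-x_j)$ vanishes at every $x_j$, and the absolute values of its coefficients sum to at most $2^r$. So $|\ell_l|\le1$ for all $l<r$ implies $|\ell_r|\le2^r$, and \eqref{eq:agree} proves the claim.

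\textbf{Step 2:} Let $\epsilon_{-1},\epsilon_0,\dots,\epsilon_T$ be independent fair signs. Given them, let $V_0,\dots,V_T$ be independent, with $V_i$ distributed as $V$ for $\epsilon=\epsilon_i$. Set
\[
X_i^\pm=V_i\pm\epsilon_{i-1},
\]
and interpolate linearly in time. At every time the coefficient of $x^r$ takes countably many values, so these are $r$-factor processes. Let $\varsigma(u)=1$ if the coefficient of $x^r$ in $u$ lies in $\Lambda_1$, and $\varsigma(u)=-1$ otherwise. Then $\varsigma(X_i^\pm)=\epsilon_i$. The sign $\epsilon_{i-1}$ is independent of $V_i$, and $V_{i+1}$ is centred and independent of $\A_i^{\full}$. This proves (ii).

If all $J_i\le r$, then by Step~1 the observation points and the values of the $V_i$ at these points are jointly independent of all the signs. Reversing the signs exchanges the data of $X^+$ and $X^-$, so the data laws agree. Moreover, $\epsilon_i$ is independent of $\A_i$. This proves (i).

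Finally, let $\Phi$ be the learned forecast. The pair $(\Phi(X_0),\varsigma(X_0))$ has the same law under both processes, and $\|f-\varsigma\|^2+\|f+\varsigma\|^2\ge2$ for every $f\in L^2(\mu_\Xi)$ and every sign $\varsigma$.
\end{proof}

\begin{rem}
A single smooth map $\phi_t$ suffices in this example. The countably many $r$-dimensional planes are covered by countably many cubes. These can be parametrized by widely separated cubes in $\R^r$, and the parametrizations can be joined by smooth cutoffs.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Elementary Cases and the Role of the Assumptions}\label{sec:elementary}

Let $(B_t)$ be a Brownian motion. For the process $B_t\cos x$ from the experiments of \citet{KLT}, one point is lossless, although its value has a density for $t>0$. The process $\cos(x+B_t)$ also has one factor, but one point leaves two candidates for the phase, so two points are needed. The gap of one point between parts (i) and (ii) of Theorem~\ref{thm:process} therefore cannot be removed.

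The points must be random. On a fixed grid $x_1,\dots,x_J$, however fine, the two polynomials $\pm\prod_j|x-x_j|_2^2$ give the same singular data.

Unique continuation is needed too. Take $J+1$ smooth bumps with disjoint supports, and add them with random signs that are uniform subject to having product $+1$, or else product $-1$. Both laws are finitely supported, and they give the same data on any $J$ points. This is the usual parity obstruction \citep[cf.][]{ZZMY}.

\subsection{Discounted Cash Flows}

Theorem~\ref{thm:main} also gives exact thresholds for curves that have no factor structure. Let $\Xi$ be connected, and let $(\alpha_m)_{m\ge0}$ be a stationary ergodic sequence in a finite set $\mathsf A$, with entropy rate $h$. For $a\in\mathsf A$, let $b_a$ and $c_a$ be real-analytic on $\Xi$ with $0<|c_a|<1$. Define
\[
U(x)=\sum_{m\ge0}b_{\alpha_m}(x)\prod_{l<m}c_{\alpha_l}(x),\qquad \chi(x)=-\E\log|c_{\alpha_0}(x)|.
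\]
The series converges uniformly on a complex neighbourhood of each point, so $U$ is analytic. We assume that the family is \emph{non-degenerate}, meaning that different sequences give different functions. The basic case is the present value $\sum_m\alpha_mx^m$ of a cash flow, as a function of the discount factor $x\in(0,1)$.

\begin{cor}\label{cor:cash}
For almost every $\bx\in\Xi^J$ the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $\sum_j\chi(x_j)>h$, then $U(\bx)$ determines $U$ almost surely.
\item If $\sum_j\chi(x_j)<h$, then it does not, and the law of $U(\bx)$ is absolutely continuous.
\end{enumerate}
\end{cor}

\begin{proof}
Fix $\bx$ outside the exceptional set of Theorem~\ref{thm:main}, and put $\bar\chi=\sum_j\chi(x_j)$. Let $Y_m\in\R^J$ be the vector $U(\bx)$ computed from $(\alpha_{m+l})_{l\ge0}$. These vectors are uniformly bounded and satisfy $Y_m=f_{\alpha_m}(Y_{m+1})$, where $f_a(\boldsymbol y)=(b_a(x_j)+c_a(x_j)y_j)_{j\le J}$.

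(i) Let $0<2\varepsilon<\bar\chi-h$. We use the Shannon--McMillan theorem and the ergodic theorem. With probability tending to one, $(\alpha_0,\dots,\alpha_{m-1})$ is among at most $e^{m(h+\varepsilon)}$ words, each of which confines $Y_0$ to a box of volume $O(e^{-m(\bar\chi-\varepsilon)})$. The total volume tends to zero, so $Y_0$ has a singular law. Theorem~\ref{thm:main} gives the claim.

(ii) We first show, by a standard entropy argument \citep[cf.][]{FH}, that $h\le\bar\chi$ if $Y_0$ determines $U$. In that case $Y_0$ determines $\alpha_0$, by non-degeneracy. For small $\varepsilon>0$, choose disjoint compact sets $K_a\subset\R^J$ with $\P(Y_0\in K_{\alpha_0})\ge1-\varepsilon$. Choose $\delta>0$ so that they are more than $2\delta$ apart in the maximum norm. Let $R_m$ be $Y_0$ with its $j$-th coordinate rounded to a multiple of $\delta e^{-m(\chi(x_j)+\varepsilon)}$. Its Shannon entropy satisfies $H(R_m)\le m(\bar\chi+J\varepsilon)+O(1)$.

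For large $m$, with probability at least $1-\varepsilon$, we have $\prod_{l<m}|c_{\alpha_l}(x_j)|\ge e^{-m(\chi(x_j)+\varepsilon)}$ for all $j$. On this event, for $k<m$, applying the inverses of $f_{\alpha_0},\dots,f_{\alpha_{k-1}}$ in turn to $R_m$ gives $Y_k$ to within $\delta$. Choosing the nearest $K_a$ then recovers $\alpha_k$ from $R_m,\alpha_0,\dots,\alpha_{k-1}$, with error probability at most $2\varepsilon$. The chain rule and Fano's inequality give
\[
mh\le H(\alpha_0,\dots,\alpha_{m-1})\le H(R_m)+m\,\omega(\varepsilon),
\]
where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Letting $m\to\infty$ and then $\varepsilon\to0$ yields $h\le\bar\chi$.

Now let $\bar\chi<h$. Then $Y_0$ does not determine $U$, so by Theorem~\ref{thm:main} its law is not singular. Suppose that $\P(Y_0\in N)>0$ for a null set $N$. By ergodicity, almost surely $Y_m\in N$ for some $m$. Then $Y_0$ lies almost surely in the union of the images of $N$ under finite compositions of the $f_a$. This union is null, a contradiction.
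\end{proof}

For $J=1$ and $U(x)=\sum_m\pm x^m$ with fair signs, part (ii) is the theorem of \citet{Solomyak}. For independent symbols, it contains the almost-everywhere absolute continuity of biased Bernoulli convolutions \citep{Shmerkin} and of self-similar measures with varying contraction ratios \citep{SSS}. It does not give Shmerkin's bound on the dimension of the exceptional set. For general ergodic sequences, we know of earlier proofs only under a transversality condition \citep{PS}.

\section{Conclusion}

For curves with unique continuation, random point observations lose information only where their law has a density. This settles, up to one point per curve and for arbitrary dynamics, when the observation framework of the O-NJ-ODE preserves the complete curves. With singular data, its target is the optimal prediction from complete curves, and the law of the curves is identified. For nonlinear $r$-factor models, the exact worst-case requirement is $r+1$ points per curve.

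These results concern the data law and give no rate in the number of training samples. Under observation noise the law remains identified, but individual curves can in general no longer be recovered exactly. A quantitative version of Theorem~\ref{thm:main}, bounding the reconstruction error when the data are only close to singular, remains open.

\end{document}
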